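# A Nearly Tight Memory–Query Tradeoff for Gradient-Free Nonconvex Optimization with Many Affine Constraints in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-free methods for problems with many black-box constraints, such as DSZOG of Shi, Gao and Gu, evaluate a few constraints per iteration and store a few vectors. We ask how few evaluations are possible with a given amount of memory. We consider an $L$-smooth nonconvex objective on $\mathbb R^d$ with initial gap $\Delta$, and $m\le d$ well-conditioned, two-sided affine constraints. A query returns the exact value of one function. Let $T=L\Delta/\epsilon^2$ exceed an absolute constant, and let $d\gtrsim T\log d$. We prove that a randomized algorithm with $S$ bits of memory, $d\le S\le md/200$, needs
$$\Omega\big(md+md^2T/S\big)$$
queries to find an $\epsilon$-KKT point. We also show that this curve is nearly attained. For every $\theta>0$, if $d\ge m^{C_\theta}$ and $S\gtrsim d\log d$, a deterministic algorithm matches the lower bound within a factor $O(m^\theta\log^2 d)$. The algorithm stores sums of Jacobian entries, selected by a coded caching scheme, and cancels the unwanted terms with a few evaluations.

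## 1 Introduction

Zeroth-order methods optimize functions that can be evaluated but not differentiated (Ghadimi & Lan, 2013; Nesterov & Spokoiny, 2017). Their constrained versions usually assume a known feasible set (Balasubramanian & Ghadimi, 2018). When the $m$ constraints are black boxes too, one finite-difference Jacobian costs about $md$ evaluations.

Shi, Gao & Gu (2022) proposed DSZOG to avoid this cost. Following Clarkson et al. (2012) and Cotter et al. (2016), it learns a distribution over the constraints and evaluates only a sample of them in each iteration. Its state consists of $O(m+d)$ numbers. Its stated complexity is $O(\kappa^6/\epsilon^4)$ iterations, where the dependence on $m$ and $d$ is absorbed into a condition number $\kappa$ and variance constants.

This leaves open whether sampling reduces the total number of evaluations. For affine constraints the answer must depend on memory. An algorithm that can store the Jacobian reads it once. An algorithm with a few vectors of storage can read it again at each of $T=L\Delta/\epsilon^2$ gradient steps, for about $mdT$ evaluations. Between these extremes, storing a fraction of the entries appears to save only that fraction of the work.

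In this paper we show that, in high dimension, memory for $s$ vectors divides the per-step work by about $s$, and that no algorithm does better. Table 1 summarizes the bounds.

**Table 1.** Query bounds for the problems of Assumption 3.1, when $1\lesssim T\lesssim d/\log d$.

| Result | Memory in bits | Queries | Further condition |
|---|---|---|---|
| Store the Jacobian (folklore) | $O(md\log d)$ | $O(md+dT)$ | |
| Xia & Yuan (2026) | unlimited | $\Omega(dT)$ | |
| Theorem 5.7 | $S$ | $\Omega(md+md^2T/S)$ | $d\le S\le md/200$ |
| Theorem 5.2(a) | $O(d\log d)$ | $O(mdT\log d)$ | |
| Corollary 5.8 | $S$ | $O(md+m^{1+\theta}d^2T\log^2d/S)$ | $d\ge m^{C_\theta}$, $d\log d\lesssim S\le md/200$ |

**Contributions.** Under the conditions in Table 1, our results are as follows.

1. We prove a memory–query lower bound for all randomized algorithms with exact function values. At the memory of DSZOG, with logarithmic precision, re-estimating the whole Jacobian at every step is optimal up to logarithmic factors.
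2. We give an algorithm that nearly matches the lower bound across the range of memory sizes when $d$ is at least a sufficiently large power of $m$.
3. For every $d\ge m$, the same algorithm reduces both the storage and the evaluations per step to $m^{1-\nu}d$, up to logarithms, for an absolute constant $\nu>0$.

## 2 Related Works

### 2.1 Lower Bounds for Stationary Points

Carmon et al. (2020) proved that $\Omega(T)$ gradients are necessary, using a randomly rotated chain. Xia & Yuan (2026) proved that $\Omega(dT)$ exact values are necessary when $d\gtrsim T\log T$. In their construction, the next link of the chain is exposed only near a hidden point in a separate group of variables.

Our hard instance has the same architecture, with three differences. Only the constraints lead to the hidden points. The points are all images under one matrix, so memory is useful. They are also rounded to a net, which limits what an exact value can reveal. A bound that ignores memory cannot exceed $O(md+dT)$ on our problems.

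### 2.2 Memory–Query Tradeoffs

Woodworth & Srebro (2019) asked how memory affects oracle complexity. Lower bounds for nonsmooth convex optimization and feasibility were proved by Marsden et al. (2022), Blanchard et al. (2023), Chen & Peng (2023), Menart et al. (2026), and Yu & Blanchard (2026). We use the memory model of this literature. We know of no earlier nearly matching tradeoff curve for zeroth-order constrained optimization.

Our division of a run into blocks follows Borodin & Cook (1982), whose method Abrahamson (1991) applied to matrix products. Chakraborty et al. (2018) studied discrete matrix–vector products with stored advice and probes to single entries. Here a probe is any linear measurement of one row, and products need only be approximate.

### 2.3 Coded Caching

Coded caching is due to Maddah-Ali & Niesen (2014). The arrays in Section 4 are the placement delivery arrays of Yan et al. (2017), without their regularity requirement. Small arrays were constructed by Shangguan et al. (2018) and Song et al. (2020), and by Shanmugam et al. (2017) from the graphs of Alon et al. (2012).

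Our arrays combine the usual coloring by set unions with the set systems of Nisan & Wigderson (1994). We include a proof because we need specific parameters. The new step is their use: the broadcast message becomes the optimizer's memory, and each cached entry becomes one constraint evaluation.

## 3 Preliminaries

### 3.1 Problem Setting

We consider
$$\min_{w\in\mathbb R^d} f_0(w)\quad\text{s.t.}\quad f_j(w)\le0,\quad j=1,\dots,m. \tag{1}$$
Throughout, $m$ is even, $2\le m\le d$, and $T=L\Delta/\epsilon^2\ge1$. Norms are Euclidean or spectral, $e_i$ is a standard basis vector, and $c,C$ denote positive absolute constants.

**Assumption 3.1.**

1. The gradient of $f_0$ is $L$-Lipschitz, $f_0(0)=0$, and $f_0\ge-\Delta$ on $\mathbb R^d$.
2. There are a matrix $J\in\mathbb R^{(m/2)\times d}$, with rows $a_j$ and singular values in $[1,3]$, and offsets $b_j\in[0,\Delta/\epsilon]$, such that
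$$f_j(w)=\langle a_j,w\rangle-b_j,\qquad f_{j+m/2}(w)=-\langle a_j,w\rangle-b_{j+m/2}\qquad(j\le m/2).$$

Thus the origin is feasible. The upper limit on the offsets only serves to fix the word length. A lower bound for this class also holds for any larger class, including those with nonconvex constraints.

**Definition 3.2.** A point $w$ is *$\epsilon$-stationary*, or an *$\epsilon$-KKT point*, if some $\alpha\in\mathbb R^m_{\ge0}$ satisfies
$$\Big\|\nabla f_0(w)+\sum_j\alpha_j\nabla f_j(w)\Big\|\le\epsilon,\qquad \sum_j\max\{f_j(w),0\}^2\le\frac{\epsilon^2}{L^2},\qquad \sum_j(\alpha_jf_j(w))^2\le\frac{\epsilon^4}{L^2}.$$

This is Definition 5.3 of Shi et al. (2022) with tolerances $(\epsilon,\epsilon/L,\epsilon^2/L)$. Our lower bound does not use the third condition.

### 3.2 Algorithms with Limited Memory

**Definition 3.3.** An *$S$-bit algorithm* has a state in $\{0,1\}^S$, initially zero. At each time it either outputs a point and stops, or chooses $(j,w)\in\{0,\dots,m\}\times\mathbb R^d$, receives the real number $f_j(w)$, and updates its state. Its choice is a measurable function of the state, the time, and a random seed. The update may also depend on the answer. The time and the seed are not charged to memory.

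Let $Q(S)$ be the least number of queries with which an $S$-bit algorithm finds an $\epsilon$-stationary point, with probability at least $1/2$, on every problem satisfying Assumption 3.1.

## 4 Proposed Method

### 4.1 The Coded Jacobian

Once the values $f_j(0)$ are stored, one query gives $\langle a_j,\xi\rangle=f_j(\xi)-f_j(0)$. A product $J\xi$ therefore costs $m/2$ queries. The expensive operation is $J^\top\alpha$, which costs $md/2$ queries if done entry by entry.

A square matrix shows why memory can save more than it stores. If we keep the symmetric matrix $J+J^\top$, which has about half as many free entries as $J$, then
$$J^\top\alpha=(J+J^\top)\alpha-J\alpha$$
costs one query per row. The following arrays generalize this identity.

**Definition 4.1.** An *array* assigns to each cell $(j,i)$ of a matrix either a star or a color, subject to one rule: if distinct cells $(j,i)$ and $(j',i')$ have the same color, then $(j',i)$ is a star. We write $N_c$ for the number of colors and $N_*$ for the number of stars.

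For each color we store the sum of the entries of $J$ that have that color. Let $P(j,i)$ be the stored sum for the color of $(j,i)$. Given $\alpha\in\mathbb R^{m/2}$, define for each star $(j',i)$ the vector
$$\xi_{j'i}=\alpha_{j'}e_i-\sum_{(j,i')}\alpha_je_{i'},$$
where the sum is over the pairs $(j,i')$ for which $(j,i)$ and $(j',i')$ have the same color. This vector does not depend on $J$.

**Lemma 4.2. (Decoding.)** For every $\alpha$ and every column $i$,
$$(J^\top\alpha)_i=\sum_{j:\,(j,i)\text{ colored}}\alpha_jP(j,i)+\sum_{j':\,(j',i)\text{ star}}\langle a_{j'},\xi_{j'i}\rangle. \tag{2}$$
Hence $N_c$ stored sums and $N_*$ queries determine $J^\top\alpha$.

**Lemma 4.3. (Arrays with few colors and few stars.)** For every $\theta>0$ there is $C_\theta$ with the following property. For all integers $m\ge2$ and $d\ge m^{C_\theta}$, and every power of two $s\le m$, there is an $m\times d$ array with
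$$N_c\le2sd,\qquad N_*\le2m^{1+\theta}d/s.$$

Deleting rows or columns preserves the rule in Definition 4.1. The array depends only on the dimensions and parameters, so it is part of the program.

### 4.2 Projected Descent with a Coded Jacobian

We run projected gradient descent and compute each projection by a dual iteration. Let $\omega=\lceil\log_2(2dT)\rceil$ and
$$\operatorname{shrink}(\beta)_j=\max\{\beta_j-b_j/9,\,0\}-\max\{-\beta_j-b_{j+m/2}/9,\,0\}.$$
We measure $w$ and the constraints in units of $\epsilon/L$, and $f_0$ in units of $\epsilon^2/L$. In these units $L=\epsilon=1$ and $\Delta=T$.

> **Algorithm 1.** Coded zeroth-order projected descent
>
> **Input:** an $(m/2)\times d$ array and $\zeta=1/(100T)$. Numbers are stored in fixed point with $C\omega$ bits.
>
> 1. Query and store $f_j(0)=-b_j$ for $j=1,\dots,m$.
> 2. For each colored cell $(j,i)$, add $f_j(e_i)-f_j(0)$ to the sum for its color.
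> 3. Set $w_0=0$. For $t=0,1,\dots$, perform steps 4–7.
> 4. Estimate $\nabla f_0(w_t)$ by forward differences with step $\zeta/d$. Call the result $g_t$, and set $p=w_t-g_t$ and $\alpha=0$.
> 5. Repeat $\lceil C\omega\rceil$ times: $\alpha\leftarrow\operatorname{shrink}\big(\alpha+J(p-J^\top\alpha)/9\big)$, using (2).
> 6. Set $w_{t+1}=p-J^\top\alpha$, using (2).
> 7. If $\|w_{t+1}-w_t\|\le1/4$, **output** $w_{t+1}$.

## 5 Complexity Analysis

All proofs are in Appendix A.

### 5.1 Cost of the Proposed Method

**Lemma 5.1. (Cost for a given array.)** Under Assumption 3.1, Algorithm 1 returns an $\epsilon$-stationary point using $O((N_c+d)\omega)$ bits and $O(md+(N_*+d)T\omega)$ queries.

**Theorem 5.2.** Under Assumption 3.1, a deterministic algorithm finds an $\epsilon$-stationary point with each of the following budgets.

- **(a)** For every $d\ge m$: $O(d\omega)$ bits and $O(mdT\omega)$ queries.
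- **(b)** For $\theta>0$, $d\ge m^{C_\theta}$, and any power of two $s\le m$: $O(sd\omega)$ bits and $O(md+m^{1+\theta}dT\omega/s)$ queries.
- **(c)** For every $d\ge m$ and an absolute constant $\nu>0$: $O(m^{1-\nu}d\omega)$ bits and $O(md+m^{1-\nu}dT\omega)$ queries.

### 5.2 The Hard Instance

The instance has $n$ stages, where $n$ will be proportional to $T$. At each stage the objective pulls a variable $y$ in a direction $h$. The constraints $y=Ax$ pass this force to a variable $x$, which settles at $A^\top h$. The algorithm can advance only by querying near that point.

Assume $n\ge1$ and $d\ge Cn\log d$ with $C$ large. Put $D=4\lfloor d/16\rfloor$, and let $r$ be the largest power of two not exceeding $\min\{m/2,D/4\}$. Then $d/5\le D\le d/4$ and $r\ge m/40$. Split $w$ into $u\in\mathbb R^D$, $x\in\mathbb R^D$, $y\in\mathbb R^r$, and at least $m/2-r$ remaining coordinates.

**Constraints.** Let $A\in\mathbb R^{r\times D}$ have independent $\mathcal N(0,1/D)$ entries. The vector $Jw$ consists of $Ax-y$ and $m/2-r$ of the remaining coordinates. All offsets are zero. Since $JJ^\top=\operatorname{diag}(AA^\top+I,I)$, the second part of Assumption 3.1 holds whenever $\|A\|\le2$.

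**Checkpoints.** Fix the constants
$$\delta=e^{-20},\qquad\mu=\delta^2/8,\qquad\lambda=\mu/20,\qquad\eta=\mu/8.$$
Fix a maximal $\delta$-separated subset of $\mathbb R^D$, called the net, together with an ordering of it. Let $h_1,\dots,h_r$ be an orthonormal Hadamard basis of $\mathbb R^r$, with entries $\pm r^{-1/2}$. The *checkpoint* $v_i$ is the net point nearest to $A^\top h_i$, with ties broken by the ordering. Thus $\|v_i-A^\top h_i\|\le\delta$. Stage $t$ uses the index $i(t)\in[r]$ congruent to $t$ modulo $r$.

**Objective.** Let $\chi(s)=\max\{1-s,0\}^2$ for $s\ge0$. Let $\psi$ be the odd function with $\psi'(s)=\min\{1,\max\{6-|s|,0\}\}$, so that $\psi(s)=s$ on $[-5,5]$ and $|\psi|\le5.5$. For $t\in[n]$ define
$$K_t=\{z\in\mathbb R^n:\ z_1,\dots,z_{t-1}\ge5,\ |z_t|\le2\},$$
$$\Theta_t(z)=\chi\big(\operatorname{dist}(z,K_t)^2\big),\qquad B_t(x)=\chi\Big(\frac{\|x-v_{i(t)}\|^2}{16\delta^2}\Big),$$
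$$\Phi(z,x,y)=-\sum_{t=1}^n\Theta_t(z)\Big[\psi\big(\langle h_{i(t)},y\rangle\big)+\mu\,\psi(z_t)B_t(x)\Big]. \tag{3}$$

Every factor in (3) is bounded and has a bounded Lipschitz gradient, with absolute constants. For $\Theta_t$ this holds because the squared distance to a convex set has a 2-Lipschitz gradient. The sets $K_t$ are at distance at least 3 from each other, so the supports of the summands are at distance at least 1. Hence one absolute constant $C_0$ bounds $|\Phi|$, $\|\nabla\Phi\|$, and the Lipschitz constant of $\nabla\Phi$.

Put $\Lambda=C_0+2$. Define $W$ by $W(0)=0$ and
$$W'(s)=-\Lambda\min\big\{1,\operatorname{dist}\big(s,[-1,1]\cup[6,\infty)\big)\big\}.$$
Then $W$ is nonincreasing, $W=0$ on $[-1,1]$, $W\ge-4\Lambda$, and $W'=-\Lambda$ on $(-\infty,-2]\cup[2,5]$. Set
$$H(z,x,y)=\sum_{t=1}^nW(z_t)+\Phi(z,x,y)+\tfrac12\|x\|^2.$$

Finally, we hide the coordinates $z_t$ by the rotation and compression device of Carmon et al. (2020). Let $U\in\mathbb R^{D\times n}$ have uniformly random orthonormal columns $U_1,\dots,U_n$, independent of $A$. With $R=3\Lambda\sqrt n/\lambda$, put
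$$\rho(u)=\frac R5\,\psi\Big(\frac{5\|u\|}R\Big)\frac u{\|u\|},\qquad \rho(0)=0,\qquad z(u)=U^\top\rho(u),$$
$$F(w)=H(z(u),x,y)+\frac\lambda2\|u\|^2. \tag{4}$$
Call $w$ a *solution* if $\|Jw\|\le\eta$ and $\|\nabla F(w)+J^\top\alpha\|\le\eta$ for some $\alpha\in\mathbb R^{m/2}$.

**Lemma 5.3. (Regularity and location of solutions.)** We have $F(0)=0$ and $F\ge-5\Lambda n$, and $\nabla F$ is $\ell$-Lipschitz for an absolute constant $\ell\ge1$. If $\|A\|\le2$, every solution has $z_t(u)\ge5$ for all $t\in[n]$.

### 5.3 The Lower Bound

Consider an algorithm that queries $F$ and the constraints, and is stopped after $N=d^{10}$ queries. We allow an objective query to return $\nabla F$ as well as $F$.

An objective query *visits* index $i$ if its $x$-part is within $4\delta$ of $v_i$. The *progress* of a run starts at 0. When the progress is $k<n$, a query that visits $i(k+1)$ raises it to $k+1$. No other query changes it.

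**Lemma 5.4. (Checkpoints cannot be skipped.)** Fix the seed and any $A$ with $\|A\|\le2$. The probability over $U$ that the output is a solution while the progress is less than $n$ is at most $1/8$.

**Lemma 5.5. (Partial measurements rarely locate checkpoints.)** Fix $I\subseteq[r]$ with $|I|=k\ge1$. Suppose a deterministic procedure makes at most $rD/4$ adaptive linear measurements, each of a single row of $A$, and outputs points $(p_i)_{i\in I}$. Then
$$\Pr\big(\|p_i-A^\top h_i\|\le\delta\text{ for all }i\in I\big)\le e^{-9kD}.$$

A *block* is the execution of the algorithm from a specified time and state, until it stops or is about to make its $(rD/4+1)$-th constraint query.

**Lemma 5.6. (Few visits per block.)** Fix the seed, $U$, a starting time, and a starting state. For $1\le k\le r$, the probability over $A$ that the block visits at least $k$ distinct indices is at most $e^{-5kD}$.

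For $k\approx S/D$, this probability is small enough for a union bound over all $2^S$ states. This gives the main theorem.

**Theorem 5.7.** There are absolute constants $c,C>0$ such that the following holds. Suppose $T\ge C$, $d\ge CT\log d$, $m\le d$, and $d\le S\le md/200$. Then
$$Q(S)\ \ge\ c\,md\Big(1+\frac{Td}S\Big). \tag{5}$$
For algorithms making at most $d^{10}$ queries in total, the bound applies to the constraint queries alone. It remains valid if objective queries also return gradients, and if the third condition of Definition 3.2 is dropped.

**Corollary 5.8.** Under the hypotheses of Theorem 5.7, suppose also that $S\ge Cd\log d$ and $d\ge m^{C_\theta}$ for some $\theta>0$. Then
$$c\,md\Big(1+\frac{Td}S\Big)\ \le\ Q(S)\ \le\ C\,md\Big(1+m^\theta\log^2d\cdot\frac{Td}S\Big).$$

**Remark 5.9.** DSZOG stores an iterate, a distribution, two momentum vectors, and running mini-batch sums. Its random directions can be regenerated from the seed. With $O(\log d)$-bit numbers, it is therefore an $O(d\log d)$-bit algorithm.

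Suppose $\log d\lesssim m\le d$ and $T,d$ are as in Theorem 5.7. Any algorithm with this much memory needs $\Omega(mdT/\log d)$ evaluations, whatever its penalty, sampling distribution, batch sizes, momentum, or step sizes. Theorem 5.2(a) comes within $O(\log^2d)$ of this bound without any sampling.

For example, take $L=\Delta=1$ and $m\asymp\epsilon^{-2}$. Such algorithms need $\Omega(d\epsilon^{-4}/\log d)$ evaluations even though there is no noise, while $O(d\epsilon^{-2})$ suffice with unlimited memory.

## 6 Conclusion

For well-conditioned affine black-box constraints in high dimension, the evaluations per gradient step times the memory in bits must be of order at least $md^2$, over the memory range of Theorem 5.7. A coded Jacobian nearly attains this product when $d\ge m^{C_\theta}$. In the worst case, the savings sought by constraint sampling therefore require additional memory.

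The matching algorithm concerns query counts only. It does not reduce arithmetic, and $C_\theta$ is large. We have not determined the tradeoff at intermediate memory when $d$ is comparable to $m$. For $m>d$, adding constant constraints gives (5) with $m$ replaced by $d$ for general affine problems, but we do not claim that this is tight.

## A Detailed Proofs

### A.1 Proof of Lemma 4.2

Expand the first sum in (2). A colored cell $(j,i)$ contributes $\alpha_jJ_{ji}$, together with $\alpha_jJ_{j'i'}$ for every other cell $(j',i')$ of its color. For each such other cell, $(j',i)$ is a star, and the term $-\alpha_je_{i'}$ of $\xi_{j'i}$ cancels this contribution. These are exactly the subtracted terms in the vectors $\xi_{j'i}$. The remaining terms $\alpha_{j'}e_i$ contribute $\alpha_{j'}J_{j'i}$ for the starred cells of column $i$. The total is $\sum_j\alpha_jJ_{ji}$. ∎

### A.2 Proof of Lemma 4.3

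Choose $\gamma\in(0,1)$ with $\gamma^{-\gamma}(1+\gamma)\le2^\theta$. Put
$$q=C_\theta=\lceil4^{1/\gamma}\rceil,\qquad k=\log_2s,\qquad h=\lfloor\gamma\log_2m\rfloor.$$
A uniformly random word in $[q]^k$ agrees with a given word in more than $h$ positions with probability at most $2^kq^{-(h+1)}\le m\cdot m^{-2}=1/m$. We can therefore choose words $\pi^1,\dots,\pi^m$, one at a time, so that any two agree in at most $h$ positions. The sets
$$E_j=\{(l,\pi^j_l):l\in[k]\}\subseteq[k]\times[q]$$
then satisfy $|E_j\cap E_{j'}|\le h$ for $j\ne j'$.

Index the columns by all subsets $X\subseteq[k]\times[q]$. There are $d_0=s^q\le d$ of them. Put a star in $(j,X)$ if $|E_j\setminus X|\le h$. Otherwise give this cell the color
$$\big(X\cup E_j,\ \{l:(l,\pi_l^j)\in X\}\big).$$

Suppose distinct cells $(j,X)$ and $(j',X')$ have the same color. A row and a color determine the column, so $j\ne j'$. Since $E_{j'}\subseteq X\cup E_j$, we get $E_{j'}\setminus X\subseteq E_j\cap E_{j'}$. Hence $(j',X)$ is a star, as required.

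There are at most $sd_0$ colors. In each row, the fraction of stars is
$$2^{-k}\sum_{l\le h}\binom kl\le\frac{\gamma^{-h}(1+\gamma)^k}s\le\frac{\big(\gamma^{-\gamma}(1+\gamma)\big)^{\log_2m}}s\le\frac{m^\theta}s.$$
Place $\lceil d/d_0\rceil$ copies side by side, with disjoint sets of colors. The result has at most $2d$ columns. Deleting the surplus columns proves the lemma. ∎

### A.3 Proof of Lemma 5.1

We work in the units of Algorithm 1, where all three tolerances of Definition 3.2 equal 1.

*The inner iteration.* The map $\operatorname{shrink}$ is 1-Lipschitz and $0\preceq I-JJ^\top/9\preceq\frac89I$. The exact map in step 5 is therefore an $8/9$-contraction. Let $\alpha^*$ be its fixed point, and put $\bar w_{t+1}=p-J^\top\alpha^*$. The fixed-point equation says that
$$\langle a_j,\bar w_{t+1}\rangle\in[-b_{j+m/2},\,b_j],$$
with the upper endpoint attained if $\alpha_j^*>0$ and the lower endpoint attained if $\alpha_j^*<0$. Thus $\bar w_{t+1}$ is the projection of $p$ onto the feasible set. The positive and negative parts of $\alpha^*$ are multipliers that satisfy complementarity exactly at $\bar w_{t+1}$.

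*The invariant.* Put $\bar w_0=0$. We show that at the start of iteration $t$, the point $\bar w_t$ is feasible and
$$\|w_t-\bar w_t\|\le\zeta,\qquad f_0(\bar w_t)\le-t/100,\qquad\|\bar w_t\|\le2t\sqrt T. \tag{6}$$
Assume (6). Since $f_0\ge-T$ and $f_0$ is 1-smooth, we have $t\le100T$ and $\|\nabla f_0(\bar w_t)\|\le\sqrt{2T}$. The forward differences have error at most $\zeta/2$ before rounding, and at most $\zeta$ after rounding. Hence
$$p=\bar w_t-\nabla f_0(\bar w_t)+\xi,\qquad\|\xi\|\le3\zeta,$$
and so $\|p-\bar w_t\|\le2\sqrt T$. It follows that $\|\bar w_{t+1}-\bar w_t\|\le2\sqrt T$ and
$$\|\alpha^*\|\le\|J^\top\alpha^*\|=\|p-\bar w_{t+1}\|\le2\sqrt T.$$

All numbers in this iteration are therefore bounded by a fixed polynomial in $dT$, and each product with $J$ or $J^\top$ has polynomially many terms. With $C\omega$ bits and $C$ large, each inner update and step 6 incur a rounding error of at most $\zeta/100$. By contraction, the final $\alpha$ satisfies
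$$\|\alpha-\alpha^*\|\le\frac{9\zeta}{100}+2\sqrt T\,(8/9)^{C\omega}\le\frac\zeta6.$$
Since $\|J\|\le3$, this gives $\|w_{t+1}-\bar w_{t+1}\|\le\zeta$.

Write $v=\bar w_{t+1}-\bar w_t$. The projection inequality $\langle p-\bar w_{t+1},-v\rangle\le0$ gives $\langle\nabla f_0(\bar w_t),v\rangle\le-\|v\|^2+3\zeta\|v\|$. By smoothness,
$$f_0(\bar w_{t+1})\le f_0(\bar w_t)-\tfrac12\|v\|^2+3\zeta\|v\|.$$
If the algorithm does not stop, then $\|v\|\ge1/4-2\zeta\ge1/5$. The decrease is then at least $\|v\|^2/4\ge1/100$. This proves (6) for $t+1$, so there are at most $100T+1$ iterations.

*The output.* At termination,
$$\nabla f_0(w_{t+1})+J^\top\alpha^*=\big(\nabla f_0(w_{t+1})-g_t\big)+\big(w_t-\bar w_{t+1}\big),$$
which has norm at most $1/2+2\zeta\le1$. The vectors of constraint values at $w_{t+1}$ and $\bar w_{t+1}$ differ by at most $3\sqrt2\,\zeta\le5\zeta$ in norm. The violation vector therefore has norm at most $5\zeta\le1$, and the complementarity vector has norm at most $10\sqrt T\zeta\le1$.

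*The cost.* Steps 1 and 2 use $O(md)$ queries. Each iteration uses $d+1$ objective queries and $O((N_*+m)\omega)$ constraint queries. The state holds the $N_c$ sums and $O(d)$ other numbers, because each answer in (2) can be added to an accumulator as it arrives. ∎

### A.4 Proof of Theorem 5.2

For (a), apply Lemma 5.1 to the array consisting only of stars. For (b), use $m/2$ rows of the array from Lemma 4.3.

For (c), put $m'=\lfloor m^{1/C_{1/4}}\rfloor$. If $m'<2$, then $m$ is bounded by an absolute constant and (a) suffices. Otherwise split the rows into at most $m/m'$ groups of at most $m'$ rows each. Apply Lemma 4.3 to each group, with $m'$ in place of $m$, $\theta=1/4$, and a power of two $s\in(\sqrt{m'}/2,\sqrt{m'}]$. Use disjoint colors for different groups. The combined array has
$$N_c\le2md\,(m')^{-1/2},\qquad N_*\le4md\,(m')^{-1/4}.$$
Lemma 5.1 gives (c) with $\nu=1/(4C_{1/4})$. ∎

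### A.5 Proof of Lemma 5.3

The definitions give $F(0)=0$ and $F\ge-4\Lambda n-C_0\ge-5\Lambda n$. The gradient of $H$ is Lipschitz with an absolute constant, and $\|\nabla_zH\|\le\Lambda\sqrt n+C_0\le2\Lambda\sqrt n$.

The map $\rho$ is the identity on the ball of radius $R$. It satisfies $\|\rho\|\le2R$ and $\|\nabla\rho\|\le1$, and by scaling $\nabla\rho$ is $O(1/R)$-Lipschitz. Since
$$\nabla_uF=\nabla\rho(u)^\top U\nabla_zH+\lambda u$$
and $\sqrt n/R$ is an absolute constant, the smoothness claim follows.

Now let $\|A\|\le2$ and let $w$ be a solution. The constraints do not involve $u$, so $\|\nabla_uF\|\le\eta$. If $\|u\|\ge R$, then $\|\nabla_uF\|\ge\lambda R-2\Lambda\sqrt n>\eta$. Hence $\|u\|<R$ and $z=U^\top u$.

Suppose some coordinate of $z$ is less than 5, and let $t$ be the first. We have $\langle U_t,\nabla_uF\rangle=\partial_{z_t}H+\lambda z_t\ge-\eta$, so
$$\partial_{z_t}H\ge-\eta-5\lambda=-3\mu/8. \tag{7}$$
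If $|z_t|\ge2$, then $\partial_{z_t}H\le-\Lambda+C_0=-2$, contradicting (7). Thus $z\in K_t$. At such a point $\Theta_t=1$, $\nabla\Theta_t=0$, and all other summands of (3) vanish locally.

Write $h=h_{i(t)}$ and $s=\langle h,y\rangle$, and let $\alpha'$ consist of the first $r$ multipliers. The $x$- and $y$-parts of $\nabla F+J^\top\alpha$ are
$$g_x=x-\mu z_t\nabla B_t(x)+A^\top\alpha',\qquad g_y=-\psi'(s)h-\alpha'.$$
Both have norm at most $\eta$. Since $\|\nabla B_t\|\le1/\delta$,
$$\|x-\psi'(s)A^\top h\|=\|g_x+A^\top g_y+\mu z_t\nabla B_t(x)\|\le3\eta+2\mu/\delta\le\delta.$$
Consequently $\|x\|\le2+\delta$ and $|s|\le\|y\|\le2\|x\|+\eta\le5$. Hence $\psi'(s)=1$, and $\|x-v_{i(t)}\|\le2\delta$. This gives $B_t(x)\ge\chi(1/4)=9/16$, so
$$\partial_{z_t}H=W'(z_t)-\mu B_t(x)\le-9\mu/16.$$
This contradicts (7). ∎

### A.6 Proof of Lemma 5.4

Let $F^{[k]}$ be (4) with the columns $U_{k+1},\dots,U_n$ replaced by zero. Consider an objective query made at progress $k$, and let $k'\in\{k,k+1\}$ be the progress after it. Suppose that
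$$|z_t(u)|<1\quad\text{for all }t>k. \tag{8}$$
We claim that $F=F^{[k']}$ near the query point.

In both functions, the terms $W(z_t)$ with $t>k$ vanish, and so do the factors $\Theta_t$ with $t\ge k+2$. The terms with $t\le k'$ depend on $z$ only through $z_1,\dots,z_t$, so they coincide. The only remaining term is summand $k+1$ of (3), in the case $k'=k<n$. Then the query does not visit $i(k+1)$, so $B_{k+1}$ vanishes near it. Moreover, $\Theta_{k+1}$ does not depend on $z_{k+1}\in(-2,2)$. This proves the claim.

Define an auxiliary run in which each objective query is answered using $F^{[k']}$, where $k'$ is the progress after that query. Regard the output as one further point of the run.

Fix a time and an integer $k$. The event that the progress before this time equals $k$ is determined by $U_1,\dots,U_k$. On that event, so is the point chosen at this time. Indeed, no later column is used until the progress exceeds $k$.

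Given these columns, each $U_t$ with $t>k$ is uniform on the unit sphere of a subspace of dimension $D-k\ge D/2$. A uniform unit vector $X\in\mathbb R^l$ satisfies $\Pr(|X_1|\ge a)\le2e^{-la^2/2}$. As $\|\rho\|\le2R$, the probability that (8) fails at any point of the auxiliary run is at most
$$2n(N+1)\exp\big(-D/(16R^2)\big).$$
This is at most $1/8$, because $R^2=O(n)$ and $d\ge Cn\log d$.

If (8) never fails, the claim shows by induction that the true and auxiliary runs coincide. If the final progress is $k<n$, the output has $z_{k+1}<1$. By Lemma 5.3, it is not a solution. ∎

### A.7 Proof of Lemma 5.5

Let $G=\sqrt D\,A$, and condition on the measurements and their answers. Each measurement is determined by the earlier answers. By successive Gaussian conditioning, the rows of $G$ are therefore independent Gaussian vectors. Row $j$ has covariance $I-\Pi_j$, where $\Pi_j$ projects onto the span of the vectors used to measure that row. We have $\sum_j\operatorname{rank}\Pi_j\le rD/4$, and the outputs $p_i$ are now fixed.

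The vector $Y=(G^\top h_i-\sqrt D\,p_i)_{i\in I}\in\mathbb R^{kD}$ is conditionally Gaussian. Since the $h_i$ are orthonormal, its covariance $\Sigma$ satisfies $0\preceq\Sigma\preceq I_{kD}$. Since their entries are $\pm r^{-1/2}$,
$$\operatorname{tr}(I_{kD}-\Sigma)=\sum_{i\in I}\sum_{j=1}^r(h_i)_j^2\operatorname{rank}\Pi_j\le kD/4.$$
Hence at least $kD/2$ eigenvalues of $\Sigma$ are at least $1/2$. Whatever the mean of $Y$, for $\beta>0$ we have
$$\mathbb E\,e^{-\beta\|Y\|^2}\le\det(I_{kD}+2\beta\Sigma)^{-1/2}\le(1+\beta)^{-kD/4}.$$
The event in the lemma implies $\|Y\|^2\le\delta^2kD$. With $\beta=\delta^{-2}=e^{40}$, Markov's inequality bounds its conditional probability by $e^{kD}e^{-10kD}=e^{-9kD}$. ∎

### A.8 Proof of Lemma 5.6

A constraint query is either independent of $A$ or equivalent to one linear measurement of one row of $A$. The answer to an objective query depends on $A$ only through the indices it visits and their checkpoints, because all other functions $B_t$ vanish near the query.

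Suppose the block visits at least $k$ indices. Take the first $k$ in order of first visit, breaking ties by index. For each of them, write down:

- the time of its first visit;
- the index $i$;
- the position of $v_i$ in the ordered list of net points within $4\delta$ of that query's $x$-part.

Call this list the *record*. By comparing volumes, a ball of radius $4\delta$ contains at most $9^D$ net points. Since $Nr\le e^D$, there are at most $(Nr\,9^D)^k\le e^{4kD}$ possible records.

For each possible record, define the following procedure. It simulates the block and answers constraint queries by measuring $A$. At each listed time, it uses the current query and the record to decode the checkpoints listed for that time. It answers objective queries using the checkpoints decoded so far, with all other $B_t$ set to zero. As soon as it has decoded all $k$ points, it outputs them. If the block ends first or the record cannot be decoded, it outputs zeros.

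This procedure is deterministic, has a fixed index set, and makes at most $rD/4$ measurements. Lemma 5.5 therefore applies to it.

If the record is the true one, the simulation agrees with the block until all $k$ points are decoded. This follows by induction on time, since every index visited before the last listed time is in the record and is decoded at its first visit. The procedure then outputs the true checkpoints, each within $\delta$ of the corresponding $A^\top h_i$. A union bound over records gives probability at most $e^{4kD}e^{-9kD}=e^{-5kD}$. ∎

### A.9 Proofs of Theorem 5.7 and Corollary 5.8

The right side of (5) is less than $d^{10}$. It therefore suffices to bound the constraint queries of an algorithm that makes at most $N=d^{10}$ queries in total.

*Scaling.* Set
$$n=\Big\lfloor\frac{\eta^2T}{5\Lambda\ell}\Big\rfloor,\qquad\tau=\frac{\ell\epsilon}{\eta L},\qquad f_0(w)=\frac{L\tau^2}\ell F(w/\tau),$$
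and keep the constraints of Section 5.2. For $T\ge C$ we have $1\le n\le T$ and $n\ge cT$. By Lemma 5.3, this problem satisfies Assumption 3.1 whenever $\|A\|\le2$.

We have $\nabla f_0(w)=(\epsilon/\eta)\nabla F(w/\tau)$ and $\sum_j\max\{f_j(w),0\}^2=\|Jw\|^2$. Hence, if $w$ satisfies the first two conditions of Definition 3.2, then $w/\tau$ is a solution. After rescaling queries and answers, we may regard the algorithm as running on $F$.

An $r\times D$ standard Gaussian matrix has norm greater than $\sqrt D+\sqrt r+a$ with probability at most $e^{-a^2/2}$ (Davidson & Szarek, 2001). Since $r\le D/4$, we get $\Pr(\|A\|>2)\le e^{-D/8}$. By the success guarantee and Lemma 5.4,
$$\Pr\big(\|A\|\le2\text{ and the progress reaches }n\big)\ge\tfrac12-e^{-D/8}-\tfrac18. \tag{9}$$

*Counting blocks.* Put $k=\lceil S/D\rceil$. Since $D\le S\le md/200\le rD$, we have $k\le r$ and $k\le2S/D$. There are at most $N2^S\le e^{2kD}$ starting times and states. Apply Lemma 5.6 to all of them, and apply it with 1 in place of $k$ to the initial time and state. With probability at least $1-e^{-3kD}-e^{-5D}$, both of the following hold:

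- the initial block visits no index;
- every block, from every starting time and state, visits fewer than $k$ indices.

These properties and the event in (9) hold together with probability at least $1/4$.

On this event, cut the run into consecutive blocks. Every block except the last contains exactly $rD/4$ constraint queries. The first block makes no progress. Every other block raises the progress by less than $k$, because $k\le r$ consecutive stages use distinct indices. At least $\lceil n/k\rceil$ blocks therefore follow the first one, and the number of constraint queries is at least
$$\frac{rD}4\Big\lceil\frac nk\Big\rceil\ \ge\ \frac{md}{800}\max\Big\{1,\frac{nD}{2S}\Big\}\ \ge\ c\,md\Big(1+\frac{Td}S\Big).$$
The argument allowed objective gradients and did not use complementarity. This proves Theorem 5.7.

For Corollary 5.8, note that $T\le d$, so $\omega=O(\log d)$. Choose the largest power of two $s\le m$ for which the memory bound in Theorem 5.2(b) is at most $S$. Such an $s$ exists because $S\ge Cd\log d$, and it satisfies $s=\Omega(S/(d\log d))$ because $S\le md$. Theorem 5.2(b) then gives $O(md+m^{1+\theta}d^2T\log^2d/S)$ queries. ∎
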